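# Stable Learning via Residual Reweighting: The Minimax Sample-Size Exponent under Overlap, Independent Noise and Signed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable learning seeks the covariates that determine an outcome, so that predictions survive covariate shift. Existing algorithms decorrelate the covariates by reweighting, which can take very many samples. We ask how many samples the task itself requires.

We consider $p$ bounded covariates. The outcome is the sum of a linear part of $\ell_1$ norm at most $R$, an arbitrary nonlinear part bounded by $G$, and independent noise of unknown law and variance at most $\sigma^2$. Each stable variable has an effect of fixed sign and size at least $\gamma$, and each covariate satisfies overlap with odds bound $\Gamma$. Put $\kappa=(G/\gamma)\log\Gamma$ and $\rho=2+(\sigma/\gamma)\log\Gamma$.

Given these parameters, our algorithm recovers the stable variables exactly from $\rho^{O(\kappa)}(R/G)^2\log p$ samples, in time nearly linear in $p$. It needs no decorrelation, smoothness or covariate model. Conversely, every estimator needs $\rho^{\Omega(\kappa)}$ samples if $G\ge4\gamma$, $\kappa\ge16$, and order $\kappa\log\rho$ stable variables are allowed. For binary covariates with nonlinearity plus noise bounded by $G$, we find the exact exponent. With enough stable variables allowed, the sample size is $\Gamma^{2G/\gamma}$ up to factors polynomial in $\Gamma$, $R/\gamma$ and $\log p$.

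## 1 Introduction

A misspecified model uses any covariate that helps it approximate the outcome, including covariates on which the outcome does not depend. It can then fail when the covariate distribution changes. Stable learning addresses this using a single training distribution. It tries to separate the stable variables $\boldsymbol S$, which determine $\mathbb E[Y\mid\boldsymbol X]$, from the unstable variables $\boldsymbol V$ (Kuang et al. 2020; Shen et al. 2020). The standard tool is a set of sample weights that makes the covariates independent. With ideal weights and infinite data, least squares gives $\boldsymbol V$ zero coefficients (Xu et al. 2022).

Yu et al. (2023) identified sample size as the main obstacle to this approach. Their Sparse Variable Independence (SVI) algorithm alternates between reweighting and sparse regression. They support it with a Lasso theorem for the model
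$$Y=\boldsymbol S\cdot\beta_s+g(\boldsymbol S)+\epsilon,$$
where $g$ is bounded and $\epsilon$ has finite variance. The theorem assumes an irrepresentable condition, and its proof uses that $g(\boldsymbol S)$ is uncorrelated with $\boldsymbol V$. It therefore leaves open the central case, in which unstable variables are proxies for the omitted nonlinearity.

We settle the sample-size exponent in this case, up to a constant factor, under overlap, independent noise and a fixed-sign condition on the effects. Our weights depend on the residuals of the sparse model. With the notation of the abstract, our contributions are as follows.

- We recover $\boldsymbol S$ from $\rho^{O(\kappa)}(R/G)^2\log p$ samples (Theorem 1). For $s$ coefficients of order $G$ and fixed $\kappa,\rho$, this is $O(s^2\log p)$, although $g$ is an arbitrary bounded function of $s$ variables.
- We prove a lower bound of $\rho^{\Omega(\kappa)}$ for all estimators when $G\ge4\gamma$, $\kappa\ge16$ and the class allows enough stable variables (Theorem 3). For binary covariates and bounded residuals, the exponents agree in their leading constant (Theorems 2 and 3).
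- We show that weakening either independence of the noise or the fixed-sign condition to its version "in the mean" forces a sample size exponential in $s$ (Proposition 5).

The closest earlier idea comes from sensitivity analysis, where tests based on extreme outcomes resist bounded confounding (Rosenbaum 2010; Howard and Pimentel 2021). Appendix A.3 gives the comparison.

## 2 Problem Definition

*Notations.* The covariates $\boldsymbol X$ take values in $\mathcal X=\prod_j\mathcal X_j\subseteq[0,1]^p$ and may be discrete or continuous. Inner products $b\cdot\boldsymbol X$ include a constant coordinate $X_0=1$. We write $\boldsymbol X_{-j}$ for all covariates except $X_j$, $\mathbb E[W;E]$ for $\mathbb E[W\mathbf 1_E]$, and $\hat\mu(\xi)$ for $\int e^{i\xi u}d\mu(u)$. The letter $C$ denotes absolute constants that may change between lines.

The known parameters satisfy $\Gamma\ge2$, $R\ge G\ge\gamma>0$ and $\sigma\ge0$. Throughout,
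$$\kappa=\frac G\gamma\log\Gamma,\qquad \rho=2+\frac\sigma\gamma\log\Gamma .$$

**Assumption 1 (Outcome).** $Y=f(\boldsymbol X)+\epsilon$, where $f(x)=\beta\cdot x+g(x)$, $\|\beta\|_1\le R$, and $g$ is measurable with $|g|\le G$ on $\mathcal X$. The noise is independent of $\boldsymbol X$, with mean zero and variance at most $\sigma^2$.

**Assumption 2 (Overlap).** Let $L_j=\{X_j\le1/3\}$ and $H_j=\{X_j\ge2/3\}$. For every $j$, both $P(L_j\mid\boldsymbol X_{-j})$ and $P(H_j\mid\boldsymbol X_{-j})$ are at least $1/(1+\Gamma)$ almost surely.

This is a quantitative counterpart of the positivity assumption of stable learning. For binary covariates it says that the conditional odds of each variable lie in $[1/\Gamma,\Gamma]$. The dependence is otherwise unrestricted.

**Assumption 3 (Signed effects).** For every $j$, either $f$ does not depend on $x_j$, and we set $\theta_j=0$, or there is $\theta_j\in\{-1,1\}$ such that
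$$\theta_j\big(f(x_j',x_{-j})-f(x_j,x_{-j})\big)\ge\gamma$$
for all pairs of points of $\mathcal X$ with $x_j\le1/3$ and $x_j'\ge2/3$.

The effects may vary with $x_{-j}$ and may be much smaller than $G$. The set $\boldsymbol S=\{X_j:\theta_j\ne0\}$ is the unique minimal stable variable set in the sense of Xu et al. (2022). Indeed, $f$ is a function of $\boldsymbol S$, and by overlap it is not almost surely a function of $\boldsymbol X_{-j}$ when $\theta_j\ne0$.

**Problem 1 (Stable variable recovery).** Given $n$ independent samples of $(\boldsymbol X,Y)$, output $\theta=(\theta_1,\dots,\theta_p)$.

A predictor retrained on $\boldsymbol S$ has a test risk that is unaffected by any change in the law of $\boldsymbol V$ given $\boldsymbol S$.

## 3 Method

### 3.1 What linear decorrelation misses

Let $S_1,S_2$ be independent fair bits, and let $V$ be $S_1\oplus S_2$ flipped with probability $1/3$. Take
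$$f=3G(S_1+S_2)+G\big(2(S_1\oplus S_2)-1\big).$$
Our assumptions hold with $\Gamma=2$ and $\gamma=G$. The covariates are pairwise independent, so uniform weights already decorrelate them. Yet the least-squares coefficient of $V$ is $2G/3$, and a Lasso with vanishing normalized penalty keeps $V$.

### 3.2 Residual reweighting with a sparsity constraint

**Motivation and general idea.** Subtract from $Y$ a prediction that does not use $X_j$. If $X_j$ is unstable, overlap forces the laws of this residual on $L_j$ and $H_j$ to be within a factor $\Gamma$. If $X_j$ is stable, one law is also displaced by $\gamma$.

A bounded change of density can imitate this displacement only while the tails decay by at most $\Gamma^2$ per step of length $\gamma$. If the residual is confined to $[-G,G]$, the imitation must fail at a probability level of about $\Gamma^{-2G/\gamma}$. We therefore need a sparse fit whose residual has light tails. The main difficulty is that the unknown noise may be heavy-tailed and much larger than $G$, which hides the tails we need to control.

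**Theorem 1.** *Under Assumptions 1–3, for $0<\zeta<1/2$, Algorithm 1 outputs $\theta$ with probability at least $1-\zeta$, using at most*
$$\rho^{C\kappa}\,(R/G)^2\,\log(2p)\,\log(2/\zeta)$$
*samples. Its running time is $p\cdot\rho^{O(\kappa^2)}\operatorname{poly}(R/G,\log(p/\zeta))$.*

With bounded residuals, a simpler procedure gives an explicit exponent. It also allows a nonlinear working model.

**Theorem 2.** *Let $\mathcal X=\{0,1\}^p$ and $Y=f(\boldsymbol X)+\epsilon$, with $\epsilon$ centered and independent of $\boldsymbol X$, and let Assumptions 2 and 3 hold. Suppose that $|Y-\beta\cdot\Phi(\boldsymbol X)|\le G$ almost surely, for a known feature map $\Phi:\mathcal X\to[-1,1]^N$ and some $\|\beta\|_1\le R$. Then $\theta$ can be recovered with probability at least $1-\zeta$ from*
$$C\,\Gamma^{2G/\gamma+8}\,(R/\gamma)^2\log^2\frac{2pNR}{\gamma\zeta}$$
*samples. The reweighting loop stops after at most $2(R/\gamma)^2\log(2N)$ updates.*

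In both theorems, correctness for coordinate $j$ uses Assumptions 2 and 3 only for that coordinate. Strong dependence inside $\boldsymbol S$ therefore cannot cause an unstable variable with overlap to be selected.

We now describe the algorithm of Theorem 1. Rescale $Y$ so that $G=1$. With $A$ the absolute constant of Lemma 3 in the appendix, set
$$B=26A,\quad K=300B,\quad m=\lceil12K\kappa\rceil,\quad D=\max(3K,2m\sigma).\tag{1}$$

**Frontend implementation.** Define
$$w(u)=\min(|u|,D),\qquad v(u)=D|\sin(u/D)|,\qquad \psi(u)=\int_0^uv(z)^{2m}dz .$$
The score $\psi$ emphasizes large residuals but contains only low frequencies. By the binomial theorem,
$$v(u)^{2m}=\sum_{|k|\le m}c_ke^{i\xi_ku},\qquad \xi_k=\frac{2k}D,\qquad c_{-k}=c_k\in\mathbb R,\qquad\sum_k|c_k|=D^{2m}.\tag{2}$$
Let $\varphi$ be the characteristic function of $\epsilon$. Since $|\varphi(\xi)-1|\le\sigma^2\xi^2/2$, we have $|\varphi(\xi_k)|\ge1/2$.

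For $a\in\mathbb C^m$, the frontend gives a sample with residual $r$ the signed weight
$$\psi_a(r)=c_0r+\sum_{k=1}^m\frac{2c_k}{\xi_k}\operatorname{Im}\big(a_ke^{i\xi_kr}\big).$$
If $a_k=1/\varphi(\xi_k)$, then $\mathbb E\psi_a(u+\epsilon)=\psi(u)$. As $\varphi$ is unknown, we try every $a$ in a net.

**Backend implementation.** The backend is exponentiated gradient on the $\ell_1$ ball (Kivinen and Warmuth 1997). Given $z_1,z_2,\ldots\in\mathbb R^N$ and a step size $\tau$, it sets
$$b_t=R\,\frac{\sum_e e\,\exp(\tau\, e\cdot\sum_{t'<t}z_{t'})}{\sum_e\exp(\tau\, e\cdot\sum_{t'<t}z_{t'})},\tag{3}$$
where $e$ ranges over the $2N$ signed coordinate vectors.

**Iterative procedure.** At step $t$, draw a fresh sample and pass $z_t=\psi_a(Y_t-b_t\cdot\boldsymbol X_t)\boldsymbol X_t$ to the backend. We use
$$\tau=(24\cdot16^mRD^{4m+2})^{-1},\qquad T=\lceil R\log(2p+2)/\tau\rceil .$$

**Selection.** Given a fit $b$, let $r_j=Y-b\cdot\boldsymbol X+b_jX_j$ and $\eta=D^{-2m}/20$. For $|k|\le m$, let $\tilde F_L(k)$ and $\tilde F_H(k)$ be sample averages that estimate
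$$F_L(k)=\mathbb E[e^{i\xi_kr_j};L_j],\qquad F_H(k)=\mathbb E[e^{i\xi_kr_j};H_j]$$
to within $\eta$. The linear program $\mathrm{LP}(r_j)$ asks for nonnegative measures $\nu_L,\nu_H$ on the grid $(\eta/m)\mathbb Z\cap[-2R-2,2R+2]$ satisfying three conditions.

- **(P1)** Each measure has mass in $[1/(1+\Gamma),1]$, and its integral of $w^{2m}$ is at most $(2B)^{2m}$.
- **(P2)** $\nu_H([y,\infty))\le\Gamma\nu_L([y,\infty))$ for every grid point $y$.
- **(P3)** For $|k|\le m$, the real and imaginary parts of $\hat\nu_L(\xi_k)\tilde F_H(k)-\hat\nu_H(\xi_k)\tilde F_L(k)$ lie in $[-4\eta,4\eta]$.

The program looks for noise-free residual laws that explain the data without a positive effect. The noise contributes the same factor to $F_L$ and $F_H$, so it need not be estimated.

> **Algorithm 1: Residual reweighting.** Each step uses fresh samples.
>
> 1. Take a $D^{-2m-1}$-net of the complex disc of radius 2. For every $a$ with coordinates in the net, run the iterative procedure for $T$ steps and keep a uniformly random iterate. All $a$ share the same samples. Repeat on $\lceil\log_2(3/\zeta)\rceil$ independent batches, and collect the fits in a list $\mathcal B$.
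> 2. Let $\chi(z)=z\,w(z)^{2m}$. For $b,b'\in\mathcal B$, let $\Delta(b,b')$ be the median of the block means of
> $$\big(\tfrac12(b+b')\cdot\boldsymbol X-Y\big)\,\chi\big((b-b')\cdot\boldsymbol X\big).$$
> Use an odd number of blocks, of order $\log(3|\mathcal B|/\zeta)$, each of size $CR^2D^{4m+2}$. Choose $b$ minimizing $\max_{b'}\Delta(b,b')$.
> 3. If $|b_j|>25A$, output $\hat\theta_j=\operatorname{sign}(b_j)$. Otherwise output
> $$\hat\theta_j=\mathbf 1\{\mathrm{LP}(r_j)\text{ is infeasible}\}-\mathbf 1\{\mathrm{LP}(-r_j)\text{ is infeasible}\}.$$

## 4 Lower Bounds

The following bounds hold for all estimators, whatever their running time.

**Theorem 3.** *Let $s$ be an integer with $2\le s\le\min(p,R/(3G))$. Suppose an estimator recovers $\boldsymbol S$ from $n$ samples with probability at least $3/4$ in every model with binary covariates and at most $s$ stable variables that satisfies Assumptions 1–3.*

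*(a) Then $n\ge\frac14\min(2^{s/2},\Gamma^{2G/\gamma-1})$. This holds even if only models with $\epsilon=0$ are considered.*

*(b) If $G\ge4\gamma$ and $\kappa\ge16$, then $n\ge\frac14\min(2^{s/2},\rho^{\kappa/16})$.*

Thus, under the conditions of (b), if $s\ge(\kappa/8)\log_2\rho$ is allowed, the minimax sample size $n^*$ satisfies
$$\tfrac14\rho^{\kappa/16}\ \le\ n^*\ \le\ \rho^{C\kappa}(R/G)^2\log(2p).$$
Part (a) matches the leading constant in the exponent of Theorem 2. Solving these bounds for $\gamma$ gives the smallest effect that can be selected.

**Corollary 4.** *Fix $G$, $\Gamma$ and $\sigma>0$. Let $n\to\infty$ with $R=n^{o(1)}$, $\log p=n^{o(1)}$ and $\min(p,R/(3G))\ge3\log_2n$. Under Assumptions 1–3, the threshold value of $\gamma$ for uniform recovery with probability $3/4$ is of order $\log\log n/\log n$. In the class of Theorem 2 with $\Phi(x)=(1,x)$, it is $(2+o(1))\,G\log\Gamma/\log n$.*

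Two natural relaxations of the model bring back the curse of dimensionality.

**Proposition 5.** *Let $9\le s\le\min(p,R/(3G))$, $\gamma\le G/3$ and $\sigma\ge G$. Recovery with probability $3/4$ requires $n\ge2^{s/2}/2$ if the class in Theorem 3 is enlarged in either of these ways:*

*(i) the noise need only satisfy $\mathbb E[\epsilon\mid\boldsymbol X]=0$ and $\operatorname{Var}(\epsilon\mid\boldsymbol X)\le\sigma^2$;*

*(ii) the inequality in Assumption 3 need only hold on average over $\boldsymbol X_{-j}$.*

## 5 Conclusion

Under overlap, independent noise and signed effects, stable variables can be recovered with a sample size quadratic in the $\ell_1$ norm and logarithmic in the dimension. The exponential part of the cost is governed by the ratio of nonlinearity to signal, and we determined its exponent up to a constant factor.

The constant in Theorem 1 is large, and we have not shown that the factor $(R/G)^2\log p$ is optimal. Our guarantees concern the residual-based loop described here. They do not establish convergence of the original SVI iteration.

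## Appendix

### A.1 Proofs

We first record a consequence of overlap and the standard regret bound for the backend.

**Lemma 1.** *Let $W=f(\boldsymbol X)-h(\boldsymbol X_{-j})+e$, where $h$ is any function and $e$ is independent of $\boldsymbol X$. Let $M\ge0$ be bounded and nondecreasing.*

*(a) If $\theta_j\le0$, then $\mathbb E[M(W);H_j]\le\Gamma\,\mathbb E[M(W);L_j]$.*

*(b) If $\theta_j=1$, then $\mathbb E[M(W);H_j]\ge\Gamma^{-1}\mathbb E[M(W+\gamma);L_j]$.*

*For nonincreasing $M$, the same holds with $H_j,L_j$ exchanged and $\gamma$ replaced by $-\gamma$.*

*Proof.* Condition on $(\boldsymbol X_{-j},e)$. The probabilities of $H_j$ and $L_j$ are within a factor $\Gamma$. In case (a), every value of $W$ on $H_j$ is at most every value on $L_j$. In case (b), it exceeds every such value by at least $\gamma$. ∎

**Lemma 2.** *The iterates (3) satisfy, for every $\|\beta\|_1\le R$,*
$$\sum_{t\le T}z_t\cdot(\beta-b_t)\le\frac{R\log(2N)}\tau+\frac{R\tau}2\sum_{t\le T}\|z_t\|_\infty^2 .$$

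*Proof.* Let $Z_t$ be the denominator in (3). Hoeffding's lemma gives $\log(Z_{t+1}/Z_t)\le\tau z_t\cdot b_t/R+\tau^2\|z_t\|_\infty^2/2$. Sum over $t$, and use $Z_1=2N$ and $\log Z_{T+1}\ge\tau\sum_tz_t\cdot\beta/R$. ∎

The next lemma controls a high moment of the unobserved noise-free residual.

**Lemma 3.** *There is an absolute constant $A\ge1$ with the following property. Let Assumption 1 hold with $G=1$, let $m\ge1$ be any integer, and let $D\ge\max(16,2m\sigma)$. With probability at least $1-2\zeta/3$, Steps 1 and 2 return $b$ with*
$$\mathbb E\,w\big(f(\boldsymbol X)-b\cdot\boldsymbol X\big)^{2m}\le A^{2m}.$$
*They use at most $D^{Cm}R^2\log(2p)\log(2/\zeta)$ samples.*

Since $A$ does not depend on $m$ or $D$, the choices in (1) are not circular.

*Proof.* Put $\Lambda(u)=u^2w(u)^{2m}$ and $\mathcal E(b)=\mathbb E\Lambda(f(\boldsymbol X)-b\cdot\boldsymbol X)$. Directly from the definition,
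$$\max(u^2,w(u)^{2m})\le1+\Lambda(u),\qquad\Lambda(u+u')\le4^{m+1}\big(\Lambda(u)+\Lambda(u')\big).\tag{4}$$
For $u>0$ we have $v\ge w(u)/4$ on at least half of $[0,u]$. If $u\le D$, this holds on $[u/2,u]$. If $u>D$, it holds because $|\sin x|<1/4$ only within distance $0.26$ of $\pi\mathbb Z$. As $\psi$ is odd, for all $u$,
$$u\psi(u)\ge\Lambda(u)/(2\cdot16^m).\tag{5}$$

*The list contains a good fit.* Fix a net point $a$ with $|a_k-1/\varphi(\xi_k)|\le D^{-2m-1}$ for all $k$. Let $\bar\psi(u)=\mathbb E\psi_a(u+\epsilon)$. By (2),
$$|\bar\psi(u)-\psi(u)|\le1,\qquad|\psi_a(r)|\le D^{2m}|r|+D^{2m+1}.\tag{6}$$
For all real $u$ and all $|g|\le1$,
$$\Lambda(u)\le8\cdot16^m\,\bar\psi(u)(u-g)+C^m.\tag{7}$$
Indeed, if $|u|\ge16$, then $|\psi(u)|\ge2$ by (5). Hence $\bar\psi(u)(u-g)\ge u\psi(u)/4$, and (5) gives (7). If $|u|<16$, both $\Lambda(u)$ and $|\bar\psi(u)(u-g)|$ are at most $C^m$.

Apply (7) with $u=f(\boldsymbol X)-b_t\cdot\boldsymbol X$ and $g=g(\boldsymbol X)$, so that $u-g=(\beta-b_t)\cdot\boldsymbol X$. Write $\mathbb E_t$ for expectation given the first $t-1$ samples. Independence of the noise gives
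$$\mathcal E(b_t)\le8\cdot16^m\,\mathbb E_t[z_t\cdot(\beta-b_t)]+C^m .$$
By (4), (6) and $\sigma\le D/2$,
$$\mathbb E_t\|z_t\|_\infty^2\le3D^{4m+2}(1+\mathcal E(b_t)).$$
Lemma 2 and the choices of $\tau$ and $T$ now yield
$$\sum_{t\le T}\mathbb E\,\mathcal E(b_t)\le TC^m+\frac12\sum_{t\le T}\big(1+\mathbb E\,\mathcal E(b_t)\big).$$
All terms are finite, so a random iterate has expected $\mathcal E$ at most $C^m$. By Markov's inequality, each batch yields a fit with $\mathcal E\le2C^m$ with probability at least $1/2$. Thus, with probability at least $1-\zeta/3$, some $b^*\in\mathcal B$ has $\mathcal E(b^*)\le C^m$, after enlarging $C$.

*The chosen fit is good.* Condition on such a list. For $b\in\mathcal B$, let $z=(b-b^*)\cdot\boldsymbol X$ and $u^*=f(\boldsymbol X)-b^*\cdot\boldsymbol X$. The variable averaged in $\Delta(b,b^*)$ is $(z/2-u^*-\epsilon)\chi(z)$.

Considering the cases $|u^*|\le|z|/4$ and $|u^*|>|z|/4$ gives
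$$|u^*\chi(z)|\le\Lambda(z)/4+4^{2m+1}\Lambda(u^*).$$
So this variable has mean at least $\mathbb E\Lambda(z)/4-C^m$. Since $|z|\le2R$ and $|u^*|\le3R$, its second moment is at most $17R^2D^{4m+2}(1+\mathbb E\Lambda(z))$.

By Chebyshev's inequality, each block mean is within $(1+\mathbb E\Lambda(z))/8$ of its expectation with probability at least $3/4$. Apply Hoeffding's inequality to the blocks and take a union bound. With probability at least $1-\zeta/3$,
$$\Delta(b,b^*)\ge\mathbb E\Lambda(z)/8-C_0^m\quad\text{for all }b\in\mathcal B,$$
where $C_0$ is absolute. Since $\Delta$ is antisymmetric, $\max_{b'}\Delta(b^*,b')\le C_0^m$. The chosen $b$ therefore has $\Delta(b,b^*)\le C_0^m$, so $\mathbb E\Lambda(z)\le16C_0^m$. Its noise-free residual is $u^*-z$, and (4) gives the claimed moment bound.

The sample count follows from the value of $T$ and from $|\mathcal B|\le D^{Cm^2}\log(2/\zeta)$. ∎

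**Proof of Theorem 1.** Take $G=1$ and the parameters (1). Then $m\le C\kappa$, $D\le C\rho$ and $1+\Gamma\le4^m$. By Hoeffding's inequality, $C\eta^{-2}\log(pm/\zeta)$ samples make all estimates $\tilde F$ accurate to $\eta$ with probability at least $1-\zeta/3$. With Lemma 3, this gives the stated sample size. Assume both conclusions hold, fix $j$, and write $u=f(\boldsymbol X)-b\cdot\boldsymbol X$.

*Large coefficients.* We claim that $|b_j-\beta_j|\le18A$. Let $d=|b_j-\beta_j|/3-2$, and suppose $d>0$. Given $\boldsymbol X_{-j}$, every value of $u$ on $L_j$ differs from every value on $H_j$ by at least $d$. So $|u|\ge d/2$ throughout one of these events. Overlap gives
$$w(d/2)^{2m}\le(1+\Gamma)A^{2m}\le(2A)^{2m}.$$
Since $D>2A$, we get $d\le4A$, which proves the claim.

If $|b_j|>25A$, then $|\beta_j|>7$ and $\beta_j$ has the sign of $b_j$. Moving $x_j$ from at most $1/3$ to at least $2/3$ changes $f$ in that direction by at least $7/3-2>0$. Hence $\hat\theta_j=\theta_j$.

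From now on let $|b_j|\le25A$ and $W=u+b_jX_j$, so that $r_j=W+\epsilon$. Then $|W|\le2R+1$. Subadditivity of $w$ and Minkowski's inequality give $\mathbb Ew(W)^{2m}\le B^{2m}$. Define $\mu_L=P(W\in\cdot\,,L_j)$ and $\mu_H=P(W\in\cdot\,,H_j)$. Then
$$F_L(k)=\varphi(\xi_k)\hat\mu_L(\xi_k),\qquad F_H(k)=\varphi(\xi_k)\hat\mu_H(\xi_k).\tag{8}$$

*If $\theta_j\le0$, the program is feasible.* Obtain $\nu_L,\nu_H$ by rounding $\mu_L,\mu_H$ down to the grid. Condition (P1) follows from overlap and Minkowski's inequality. Condition (P2) follows from Lemma 1(a). Rounding changes each Fourier coefficient by at most $\eta$, and (8) gives $\hat\mu_LF_H=\hat\mu_HF_L$. The two rounding errors and two estimation errors total at most $4\eta$, which gives (P3).

*If $\theta_j=1$, the program is infeasible.* Suppose $(\nu_L,\nu_H)$ is feasible. Let $Q(x)=v(x+2K)^{2m}$, and let $M(x)$ be $Q$ evaluated at $x$ clipped to $[-K,K]$.

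For $z\in[K,3K]\subseteq(0,D]$, we have $z/2\le v(z)\le z$ and $v'(z)/v(z)\ge1/(6K)$. Therefore $M$ is nondecreasing and $(K/2)^{2m}\le M\le(3K)^{2m}$. For $|x|\le K/2$,
$$M(x+\gamma)\ge e^{m\gamma/(3K)}M(x)\ge\Gamma^4M(x)\ge4\Gamma^2M(x).\tag{9}$$

For $|x|>K/2$, both $Q(x)$ and $M(x)$ are at most $(6w(x))^{2m}$. Consider any convolution of one of $\nu_L,\nu_H$ with one of $\mu_L,\mu_H$. By (P1) and Minkowski's inequality, its integral of $(6w)^{2m}$ is at most $J=(18B)^{2m}$. Thus replacing $Q$ by $M$, or removing $\{|x|>K/2\}$ from an integral of $M$, costs at most $J$.

Put $I=\int M\,d(\nu_L*\mu_L)$. The lower bounds on the masses give
$$I\ge(K/2)^{2m}(1+\Gamma)^{-2}\ge(K/8)^{2m}\ge4J .$$
On the grid, each translate of $M$ is a nonnegative combination of indicators of upper intervals. Hence (P2) gives
$$\int Q\,d(\nu_H*\mu_L)\le\Gamma I+J .$$
Lemma 1(b) and (9) give
$$\int Q\,d(\nu_L*\mu_H)\ge\frac1\Gamma\int M(x+\gamma)\,d(\nu_L*\mu_L)(x)-J\ge4\Gamma(I-J)-J .$$
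The second integral exceeds the first by at least $3\Gamma I-(4\Gamma+2)J\ge\Gamma I\ge1$.

By (2), the same difference equals
$$\sum_{|k|\le m}c_ke^{2iK\xi_k}\,(\hat\nu_L\hat\mu_H-\hat\nu_H\hat\mu_L)(\xi_k).$$
Condition (P3) implies $|\hat\nu_LF_H-\hat\nu_HF_L|\le4\sqrt2\eta+2\eta\le8\eta$. By (8) and $|\varphi(\xi_k)|\ge1/2$, the difference is at most $16\eta D^{2m}=4/5$. This is a contradiction.

Applying the last two parts to $-Y$ and $-b$ shows that $\mathrm{LP}(-r_j)$ is infeasible exactly when $\theta_j=-1$. Hence $\hat\theta_j=\theta_j$. The running time is computed in Appendix A.2. ∎

**Proof of Theorem 2.** Set
$$k=\lceil G/\gamma\rceil+2,\qquad\eta=1/k,\qquad\Gamma_1=\Gamma(1+\eta),\qquad\alpha=\frac{(\Gamma\Gamma_1)^{-k}}{4(1+\Gamma)} .$$
Then $1/\alpha\le17\Gamma^{2G/\gamma+7}$.

*Fitting.* Run (3) with $\tau=\gamma/R$. A fresh sample with residual $r=Y-b\cdot\Phi(\boldsymbol X)$ is ignored if $|r|\le G+\gamma$. Otherwise it triggers the update $z=\operatorname{sign}(r)\Phi(\boldsymbol X)$. Every update has $z\cdot(\beta-b)\ge\gamma$. By Lemma 2, there are at most $T_0=2(R/\gamma)^2\log(2N)$ updates.

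Stop once $n_0=\lceil\alpha^{-1}\log(2(T_0+1)/\zeta)\rceil$ consecutive samples are ignored. This uses at most $(T_0+1)n_0$ samples. A fit that triggers updates with probability above $\alpha$ survives with probability at most $e^{-\alpha n_0}$. So, with probability at least $1-\zeta/2$, the final fit satisfies
$$P(|r|>G+\gamma)\le\alpha.\tag{10}$$

*Testing.* For coordinate $j$, let $W$ be the residual computed with $X_j$ replaced by 0 inside $\Phi$. Then $|W|\le3R$, and $W=r$ when $X_j=0$. For $y\in\gamma\mathbb Z$, consider the two ordered pairs of events $(E,E')$ given by
$$\big(\{W>y,X_j=1\},\{W>y,X_j=0\}\big),\qquad\big(\{W\le y,X_j=0\},\{W\le y,X_j=1\}\big).$$
Let $\hat P$ be the empirical measure of a fresh sample. Declare $\theta_j=1$ if some pair has $\hat P(E)\ge\alpha/2$ and $\hat P(E)>\Gamma(1+\eta/2)\hat P(E')$. Test $\theta_j=-1$ in the same way using $-W$. If neither test fires, output 0.

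There are $O(pR/\gamma)$ distinct events. By Bernstein's inequality, $C\Gamma k^2\alpha^{-1}\log(2pR/(\gamma\zeta))$ samples ensure, with probability at least $1-\zeta/2$, that all of them satisfy
$$|\hat P(E)-P(E)|\le\frac\eta{16}\max\Big(P(E),\frac\alpha{4\Gamma}\Big).\tag{11}$$
Since $k\le4R/\gamma$, the total sample size is as stated. By symmetry it remains to analyze the positive test.

Suppose $\theta_j\le0$. Lemma 1(a) gives $P(E)\le\Gamma P(E')$. If $\hat P(E)\ge\alpha/2$, then $P(E)\ge\alpha/4$ and $P(E')\ge\alpha/(4\Gamma)$. Both estimates then have relative error at most $\eta/16$, so the test does not fire.

Suppose $\theta_j=1$ and the test does not fire. Then every pair satisfies
$$P(E)\ge\alpha\ \Longrightarrow\ P(E')\ge P(E)/\Gamma_1.\tag{12}$$
Otherwise (11) would give $\hat P(E)\ge\alpha/2$ and an empirical ratio of at least $\Gamma_1(1-\eta/8)>\Gamma(1+\eta/2)$.

For $a\in\{0,1\}$, write $\bar F_a(y)=P(W>y,X_j=a)$ and $F_a(y)=P(W\le y,X_j=a)$. Let $q_i=\frac12P(X_j=0)(\Gamma\Gamma_1)^{-i}$, so that $q_k\ge2\alpha$. For $i<k$, Lemma 1(b) and (12) give
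$$\bar F_0(y)\ge q_i\ \Longrightarrow\ \bar F_1(y+\gamma)\ge q_i/\Gamma\ \Longrightarrow\ \bar F_0(y+\gamma)\ge q_{i+1},$$
$$F_0(y)\ge q_i\ \Longrightarrow\ F_1(y)\ge q_i/\Gamma_1\ \Longrightarrow\ F_0(y-\gamma)\ge q_{i+1}.$$
Let $y_0$ be the largest grid point with $\bar F_0(y_0)\ge q_0$. Then $F_0(y_0+\gamma)\ge q_0$. Iterating $k$ times yields
$$P(r>y_0+k\gamma)\ge2\alpha,\qquad P(r\le y_0-(k-1)\gamma)\ge2\alpha .$$
The thresholds are $(2k-1)\gamma>2(G+\gamma)$ apart. One of these events is therefore contained in $\{|r|>G+\gamma\}$, contradicting (10). ∎

**Proof of Theorem 3.** Rescale so that $G=1$.

*A random model.* Take positive functions $k_0,k_1$ on $[-1,1]$ with $k_1/k_0\in[1/\Gamma,\Gamma]$, and put $Z=\int(k_0+k_1)$. Let $U=(X_2,\dots,X_s)$ be uniform on $\{0,1\}^{s-1}$. For each value $u$, draw $g(u)$ independently from the density $(k_0+k_1)/Z$. Given $g$, set
$$P(X_1=1\mid U)=\frac{k_1}{k_0+k_1}(g(U)),\qquad Y=\theta_1\gamma X_1+3\sum_{j=2}^sX_j+g(U)+\epsilon,$$
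where $\theta_1\in\{0,1\}$. The remaining covariates are independent fair bits.

Every realization satisfies Assumptions 1–3. Each of $X_2,\dots,X_s$ has effect at least $1\ge\gamma$. Its conditional odds are a ratio of two numbers in $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$.

The sampled values of $U$ are distinct except with probability at most $n^22^{-s}$. Given distinct values, and averaging over $g$, the pairs $(X_1,g(U))$ are independent with density $k_a(x)/Z$ at $(a,x)$.

We compare a construction having $\theta_1=0$ with one having $\theta_1=1$. Let $\delta$ be the total variation distance between their one-sample laws of $(X_1,Y-3\sum_{j=2}^sX_j)$. The two laws of the full data are within $n^22^{-s}+n\delta$. Success probability $3/4$ under both requires distance at least $1/2$. Hence
$$n\ge\tfrac14\min(2^{s/2},1/\delta).\tag{13}$$

Let $k(x)=e^{-t|x|}$ with $t\ge\log2$, and use $k_0=k$ in both constructions. For $\theta_1=1$, take $k_1(x)=k(x+\gamma/2)$. For $\theta_1=0$, take $k_1(x)=k(x-\gamma/2)+h(x)$, where $\int h=0$. The normalizers agree, and $Z\ge1/t$.

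Before noise is added, the observed densities differ only on $X_1=1$. There the difference is $(d-h)/Z$, where
$$d(y)=k(y-\gamma/2)\big(\mathbf 1_{[1,1+\gamma]}-\mathbf 1_{[-1,-1+\gamma]}\big)(y).$$
This function satisfies $\int d=0$ and $\|d\|_1\le(2/t)e^{-t(1-\gamma/2)}$.

*Part (a).* Take $t=2\kappa$, $h=0$ and $\epsilon=0$. The ratio constraints hold because $e^{t\gamma/2}=\Gamma$. Also $\delta=\|d\|_1/(2Z)\le\Gamma^{1-2/\gamma}$. Apply (13).

*Part (b).* If $\rho<10^5$, part (a) suffices, since $\Gamma^{2/\gamma-1}\ge e^\kappa\ge\rho^{\kappa/16}$. Otherwise take $t=\kappa$ and $\ell=\lfloor t/8\rfloor$. With $P_i$ the Legendre polynomials, define
$$h(x)=\mathbf 1_{[-1/4,1/4]}(x)\sum_{i=0}^\ell2(2i+1)P_i(4x)\int P_i(4y)\,d(y)\,dy .$$
By orthogonality, $d-h$ has vanishing moments of orders $0,\dots,\ell$. In particular, $\int h=0$.

We have $|P_i|\le1$ on $[-1,1]$ and $|P_i|\le10^i$ on $[-5,5]$. Using $\gamma\le1/4$ and $t\ge16$,
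$$\|h\|_\infty\le2(\ell+1)^210^\ell\|d\|_1\le\frac4t\,40^\ell e^{-7t/8}\le\frac14e^{-3t/8}.$$
Thus $|h(x)|\le k(x-\gamma/2)/4$. Since $e^{t\gamma/2}=\sqrt\Gamma$ and $[3/4,5/4]\subset[\Gamma^{-1/2},\Gamma^{1/2}]$, the ratio constraints hold. Moreover, $d-h$ is supported in $[-5/4,5/4]$ and $\|d-h\|_1\le2Z$.

Let $\epsilon/\sigma$ have density $\frac3{2\pi}(\sin x/x)^4$, and let $q$ be the density of $\epsilon$. The noise has variance $3\sigma^2/4$, and the Fourier transform of $q$ is supported in $[-4/\sigma,4/\sigma]$.

Bernstein's inequality states that an integrable function with Fourier transform supported in $[-\lambda,\lambda]$ satisfies $\|q'\|_1\le\lambda\|q\|_1$ (Boas 1954, Chapter 11). Hence $\|q^{(\ell+1)}\|_1\le(4/\sigma)^{\ell+1}$. Expand $q(\cdot-y)$ in $y$ to order $\ell$, with remainder in $L^1$. The polynomial terms vanish against $d-h$, so
$$\delta=\frac{\|(d-h)*q\|_1}{2Z}\le\frac{(5/\sigma)^{\ell+1}}{(\ell+1)!}\le\Big(\frac{40e}{\sigma\kappa}\Big)^{\ell+1}\le\rho^{-\kappa/16}.$$
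The last step uses $\sigma\kappa=\rho-2$, $\rho\ge10^5$ and $\ell+1\ge\kappa/8$. Apply (13). ∎

**Proof of Corollary 4.** Put $\gamma=c\log\log n/\log n$. Then $\kappa\log\rho=(G\log\Gamma/c+o(1))\log n$. Theorem 1 gives recovery for large $c$. Theorem 3(b) with $s=\lfloor3\log_2n\rfloor$ excludes it for small $c$.

For the second claim, put $\gamma=cG\log\Gamma/\log n$, so that $\Gamma^{2G/\gamma}=n^{2/c}$. Use Theorem 2 for $c>2$ and Theorem 3(a) for $c<2$. ∎

**Proof of Proposition 5.** Take $G=1$. For the null, use the random model above with $\theta_1=0$, $\epsilon=0$, independent uniform signs $g(u)$, and $P(X_1=1\mid U)=1/2+g(U)/6$. For the alternative, let $\boldsymbol X$ be uniform, and let $Y-3\sum_{j=2}^sX_j$ be a sign that equals $+1$ with probability $(1+X_1)/3$.

For (i), draw this sign afresh for each sample. Then $X_1$ has constant effect $2/3$, and the noise has conditional variance $8/9$.

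For (ii), draw it once for each value of $(X_1,U)$. The model is then noiseless. By Hoeffding's inequality, $X_1$ has average effect at least $1/3$ except with probability $e^{-2^s/144}<1/8$. Conditioning on this event changes the law by less than $1/8$.

Before that conditioning, the null and alternative laws agree whenever the sampled values of $U$ are distinct. In both cases the final distance is therefore at most $n^22^{-s}+1/8$. This is below $1/2$ if $n<2^{s/2}/2$. ∎

### A.2 Optimization and Analysis

One iteration of the loop costs $O(p+m)$ arithmetic operations. There are $D^{O(m^2)}$ values of $a$, so Step 1 costs $pTD^{O(m^2)}\log(2/\zeta)$. With $n$ samples, Step 2 costs $O(np|\mathcal B|+nm|\mathcal B|^2)$.

Step 3 costs $O(npm)$, plus at most $2p$ linear programs of size $\operatorname{poly}(RD^m)$. The moment and Fourier bounds in the proof have slack, so their coefficients can be rounded to polynomially many bits. Substituting $m\le C\kappa$ and $D\le C\rho$ gives the running time in Theorem 1.

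### A.3 Related Work

**Stable learning.** Kuang et al. (2020) and Shen et al. (2020) developed decorrelating weights for misspecified regression. Xu et al. (2022) proved identification under ideal independence weights. Their finite-sample bounds depend on the size and estimation error of those weights. We take the outcome model and the frontend–backend architecture from Yu et al. (2023), whose theorem builds on Zhao and Yu (2006).

**Selection under misspecification.** For Gaussian designs, the best linear predictor uses only relevant variables (Bühlmann and van de Geer 2015). Model-X methods assume a known covariate law (Candès et al. 2018). Comminges and Dalalyan (2012) use a weaker signal condition than ours, but assume smoothness and a known design density. Their sample size is exponential in the number of relevant variables.

**Inference without smoothness.** Robins and Ritov (1997) and Shah and Peters (2020) established obstructions for treatment effects and conditional independence. The random functions in our lower bounds follow this tradition. Jin, Mackey and Syrgkanis (2025) prove structure-agnostic lower bounds for partially linear models with binary treatment and conditionally centered outcome noise. They also obtain gains from independent treatment noise. Our gain comes from independent outcome noise.

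**Sensitivity analysis.** The use of tails against bounded bias comes from the study of design sensitivity (Rosenbaum 2010). Howard and Pimentel (2021) showed that scanning tail thresholds gives infinite design sensitivity under normal errors. The test in Theorem 2 is related to theirs. Their power analysis is asymptotic, concerns one treatment, and uses an alternative without hidden bias. Our results allow confounding under both hypotheses, fit a high-dimensional model, and give matching finite-sample exponents. Theorem 1 also covers heavy-tailed noise.

**Technical tools.** Correcting a score for noise goes back to Stefanski (1989). Step 2 adapts median-of-means tournaments (Lugosi and Mendelson 2020). Cancelling a common factor as in (P3) is the cross-relation idea of blind channel identification (Xu, Liu, Tong and Kailath 1995). Moment matching in lower bounds follows Lepski, Nemirovski and Spokoiny (1999).
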